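# Minimax prediction in the functional linear model with partially observed curves and missing responses

Claude

*Autonomous unpublished manuscript*

**Abstract:** We study prediction in the functional linear model when each curve is recorded on a grid with gaps and the response is missing at random. For an arbitrary configuration of gaps, we prove a non-asymptotic risk bound that depends on the gaps only through their lengths. No curve needs to be complete. For every list of lengths, the bound is minimax optimal up to a constant when the gaps are placed at the end of the domain. It is also optimal for general observation intervals under a growth condition. Suppose that $N$ responses are observed, that the curves have regularity index $a>1$, and that the missing length is below $h$ with probability of order $h^\nu$. On a fine grid, the rate is then $N^{-a/(a+1)}$ if $\nu<1$, $(\log N/N)^{a/(a+1)}$ if $\nu=1$, and $N^{-a/(a+\nu)}$ if $\nu>1$.

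**Key words:** Functional linear model; Partially observed functional data; Missing At Random; Minimax rate; Multilevel estimation.

## 1 Introduction

The functional linear model links a real response $Y$ to a random curve $X$ on $[0,1]$ through

$$Y=\theta_0+\langle\theta,X\rangle+\varepsilon, \tag{1.1}$$

where $\langle\cdot,\cdot\rangle$ is the inner product of $L^2([0,1])$. Prediction from $n$ complete curves is well understood. If $\theta$ lies in a ball of $L^2$ and the covariance eigenvalues decay like $k^{-a}$, the optimal rate is $n^{-a/(a+1)}$; see Crambes et al. (2009) and Cai and Yuan (2012) for results of this type. For noisy measurements spread over the whole domain, Yan and Yao (2026) obtain minimax rates, and Sphabmixay (2026) treats regular grids.

Less is known when whole pieces of the curves are absent. Kraus (2015) and Kneip and Liebl (2020) reconstruct such pieces. The latter focus on samples containing complete curves, and point out that their electricity data do not fully meet this requirement. Wang et al. (2022) estimate $\theta$ when every pair of points is covered by a fixed proportion of the curves. Their bound contains a reconstruction variance that does not decrease with $n$.

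Crambes, Daayeb, Gannoun and Henchiri, hereafter CDGH, combine curve reconstruction with the response imputation of Crambes and Henchiri (2019). With $N$ observed responses, $p\lesssim n^{1/2}$ points per curve and eigenvalues of order $k^{-a_O}$, their Theorem 3.3 gives the prediction error

$$\mathcal O_p\Big(p^{-(a_O-1)/(2(a_O+2))}+p^{1/(a_O+2)}/N\Big). \tag{1.2}$$

The closest minimax theory is finite-dimensional. Risebrow and Berrett (2026) obtain rates involving a sum of inverse effective sample sizes, of which (1.3) below is a functional counterpart. They require a well-conditioned covariance, and either a bounded number of patterns or homogeneous observation rates. These conditions fail for curves with gaps of varying lengths.

Our observation scheme is as follows. The triples $(X_i,Y_i,\delta_i)$, $i\le n$, are independent copies of $(X,Y,\delta)$, and $Y_i$ is seen only if $\delta_i=1$. The response is missing at random (MAR):

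$$\mathbb P(\delta=1\mid X,Y)=\pi(X),$$

where $\pi$ is unknown and may depend on unobserved parts of the curve. The curve $X_i$ is recorded at the points $t_j=j/p$, $1\le j\le p$, outside a known set $M_i$, which is a union of at most $J$ intervals. The family $(M_i)$ is independent of the triples and otherwise arbitrary. Unless stated otherwise, we condition on all the $\delta_i$ and $M_i$.

Write $|M|$ for the length of $M$, and put

$$N(h)=\#\{i:\delta_i=1,\ |M_i|\le h\},\qquad N=N(1),$$

$$\Phi(t)=\int_0^1\frac{\mathrm dh}{1+N(h\vee t)},\qquad \tau_*=\min\{t\in(0,1]:\Phi(t)\le t^{a+1}\}. \tag{1.3}$$

The minimum exists because $\Phi$ is non-increasing, right-continuous and valued in $[1/(N+1),1]$. We show that, for curves with mean-square smoothness $(a-1)/2$, the prediction error can be made of order

$$\tau_*^{\,a}+p^{-(a-1)}, \tag{1.4}$$

and that this cannot be improved for any list of missing lengths. The rate improves on (1.2) when complete curves are common. Its main novelty is to give the exact cost of their being rare or absent, for which we know of no earlier minimax result.

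Several ingredients are borrowed. The ridge reconstruction is that of Kraus (2015). Correcting an imputed analysis with better observed individuals goes back to Robins et al. (1994); see also Zhao and Candès (2025). Genans and Scornet (2026) deliberately add missingness to reduce bias. Our telescoping sum follows the multilevel Monte Carlo principle (Giles, 2008), and one step uses the small-ball method (Koltchinskii and Mendelson, 2015). The grid term in (1.4) is of a familiar kind (Cai and Yuan, 2011).

Section 2 constructs and analyses the estimator when all responses are available. Section 3 adds missing responses, lower bounds and explicit rates. The proofs follow the references.

## 2 Partially observed covariate

In this section all responses are observed, so $N=n$. Fix $a>1$, let $r=\lceil (a-1)/2\rceil$, and set

$$\tau=\max\{\tau_*,\,p^{-(a-1)/a}\},\qquad \lambda=\tau^a,\qquad k=N(\tau).$$

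Thus $\lambda$ has the order (1.4). Since $\tau/(1+k)\le\Phi(\tau)\le\tau^{a+1}$, we have

$$\Phi(\tau)\le\tau\lambda,\qquad 1+k\ge 1/\lambda,\qquad p\tau\ge\tau^{-1/(a-1)}. \tag{2.1}$$

If $k<4$ or $p\tau<r$, then $\lambda$ is bounded below, and we set all estimators and reconstructed curves to zero. We exclude this trivial case from now on.

### 2.1 Curve reconstruction

Write $\mathbf X=(1,X)$ and $\vartheta=(\theta_0,\theta)$, both in $\mathcal H=\mathbb R\times L^2([0,1])$. A discretized curve is the vector

$$x=\big(1,\,p^{-1/2}X(t_1),\dots,p^{-1/2}X(t_p)\big)\in\mathbb R^{p+1}.$$

The linear map $\mathcal I:\mathbb R^{p+1}\to\mathcal H$ keeps coordinate $0$. On $((j-1)/p,j/p]$, it returns the polynomial of degree less than $r$ interpolating the values $p^{1/2}x_l$ at $r$ consecutive grid points that include $t_j$.

Call $M$ *admissible* if it is a union of at most $2J$ intervals. Let $M$ be admissible and $|M|\vee\tau\le h\le1$. Cut $(0,1]$ into $q=\lfloor1/h\rfloor$ equal left-open intervals, called $h$-cells. The set $M$ meets at most $4J$ of them. The vector $L_{M,h}x$ is obtained from $x$ by overwriting each cell that meets $M$ with the least squares polynomial of degree less than $r$ fitted on a nearest cell that does not. If $q\le4J$, we overwrite with zeros instead.

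Sort the individuals by increasing $|M_i|$, and let $k_0=\lfloor k/4\rfloor$. The first $k_0$ individuals form a pilot sample, from which we compute

$$\widetilde x_i=L_{M_i,\tau}x_i,\qquad \widetilde\Gamma=\frac1{k_0}\sum_{i\le k_0}\widetilde x_i\widetilde x_i^\top,\qquad S=\widetilde\Gamma+\lambda\,\mathrm{Id}.$$

Let $O$ consist of coordinate $0$ and the grid points outside $M$. The reconstruction of $x$ with $M$ hidden is

$$x^M=\begin{cases}L_{M,\tau}x&\text{if }|M|\le\tau,\\ S_{\cdot O}S_{OO}^{-1}x_O&\text{if }|M|>\tau.\end{cases} \tag{2.2}$$

The next $k_0$ individuals give a second matrix $S'$ in the same way. It is reserved for new curves.

### 2.2 Estimation of θ and prediction

Least squares on reconstructed curves inherits the errors of the estimated reconstruction. To remove them, we pair each individual with a better observed one and hide the union of their gaps in both curves.

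Renumber the remaining individuals $1,\dots,N-2k_0$, keeping their order, and let $G_\ell=\{2^\ell,\dots,2^{\ell+1}-1\}$. Let $\ell_0$ and $\ell_1$ be the largest integers such that

$$2^{\ell_0+1}-1\le k-2k_0,\qquad 2^{\ell_1+1}-1\le N-2k_0.$$

In particular, $|M_i|\le\tau$ for $i\in G_{\ell_0}$. Put $i'=\lfloor i/2\rfloor$ and $\overline M_i=M_i\cup M_{i'}$.

For a function $\varphi(z,y)$, write $\varphi_i(M)=\varphi(x_i^M,Y_i)$. This is computable from the data whenever $M\supseteq M_i$. Define

$$\Delta_i=\big[\varphi_{i'}(M_{i'})-\varphi_{i'}(\overline M_i)\big]-\big[\varphi_i(M_i)-\varphi_i(\overline M_i)\big],$$

$$\widehat{\mathbb E}[\varphi]=2^{-\ell_1}\sum_{i\in G_{\ell_1}}\varphi_i(M_i)+\sum_{\ell=\ell_0+1}^{\ell_1}2^{-\ell}\sum_{i\in G_\ell}\Delta_i. \tag{2.3}$$

The estimator is

$$\widehat\vartheta=(\widehat\theta_0,\widehat\theta)\in\underset{b\in\mathcal H,\ \|b\|\le R}{\operatorname{argmin}}\ \widehat{\mathbb E}\big[(y-\langle b,\mathcal Iz\rangle)^2\big]. \tag{2.4}$$

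This amounts to minimizing a quadratic function over a ball in dimension $p+1$.

For an independent new curve with a fixed admissible missing set $M_{new}$, define $(1,X^\star_{new})=\mathcal Ix_{new}^{M_{new}}$, using $S'$ in (2.2). The prediction is $\widehat Y_{new}=\widehat\theta_0+\langle\widehat\theta,X^\star_{new}\rangle$.

### 2.3 Assumptions

Fix $R,\sigma>0$ and $K\ge2$. The process $X$ is jointly measurable and need not be centered.

**(A.1)** $\|\vartheta\|\le R$, $\mathbb E(\varepsilon\mid X)=0$ and $\mathbb E(\varepsilon^2\mid X)\le\sigma^2$.

**(A.2)** $\sup_t\mathbb EX(t)^2\le K^2$. For each interval $I\subseteq[0,1]$ there is a polynomial $P_I$ of degree less than $r$, with coefficients depending on $X$, such that
$$\sup_{t\in I}\mathbb E\big(X(t)-P_I(t)\big)^2\le K^2|I|^{a-1}.$$

**(A.3)** Every variable $\xi=c_0+\sum_jc_jX(t_j)+\langle f,X\rangle$, with $f\in L^2$, satisfies $(\mathbb E\xi^4)^{1/2}\le K^2\,\mathbb E\xi^2$.

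Assumption (A.2) is mean-square Hölder smoothness of order $(a-1)/2$. It implies that the covariance eigenvalues are $O(k^{-a})$, so $a$ plays the role of $a_O$ in (1.2). Brownian motion has $a=a_O=2$. Assumption (A.3) holds for all Gaussian processes.

These conditions and those of CDGH are not nested. Local smoothness replaces their conditions on eigenvalues, eigenvalue spacings and eigenfunctions, and (A.3) strengthens their fourth moment condition. We impose no relation between $p$ and $n$.

Below, $C$ and $c$ denote positive constants that depend only on $a,J,K,R,\sigma$.

### 2.4 Error bounds

Let $\Gamma=\mathbb Exx^\top$ and $\Sigma=\Gamma+\lambda\,\mathrm{Id}$. Write $\|u\|_\Sigma=\|\Sigma^{1/2}u\|$ and $\|z\|_*=\|\Sigma^{-1/2}z\|$. The first result says that a gap of length $g\geq\tau$ removes at most of order $g/\tau$ effective dimensions, however ill-conditioned $\Gamma$ is.

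**Proposition 2.1** *Assume (A.2) and (A.3). There is a constant $c_1>0$ such that the event $\mathcal E=\{S\succeq c_1\Sigma\}$ has the following properties.*

*(i) $\mathbb P(\mathcal E^c)\le Ce^{-c/\lambda}$.*

*(ii) If $M$ is admissible, $g=|M|\vee\tau$, and $x$ is independent of the pilot sample, then*

$$\mathbb E\big[\mathbb 1_{\mathcal E}\|x-x^M\|^4\big]\le Cg^{2a},\qquad \mathbb E\big[\mathbb 1_{\mathcal E}\|x-x^M\|_*^4\big]\le C(g/\tau)^2.$$

**Theorem 2.2** *Assume (A.1)–(A.3). For all $N$, $p$ and $M_1,\dots,M_N$,*

$$\mathbb E\big(\widehat\theta_0+\langle\widehat\theta,X_{new}\rangle-\theta_0-\langle\theta,X_{new}\rangle\big)^2\le C\big(\tau_*^a+p^{-(a-1)}\big). \tag{2.5}$$

*Moreover, for every admissible $M_{new}$,*

$$\mathbb E\big(\widehat Y_{new}-\theta_0-\langle\theta,X^\star_{new}\rangle\big)^2\le C\big(\tau_*^a+p^{-(a-1)}\big), \tag{2.6}$$

$$\mathbb E\big(\widehat Y_{new}-\theta_0-\langle\theta,X_{new}\rangle\big)^2\le C\big(\tau_*^a+p^{-(a-1)}+|M_{new}|^a\big). \tag{2.7}$$

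*Remark 1.* The criteria (2.6) and (2.5) are those of Theorem 3.3 and Remark 2 of CDGH, applied to our estimator and reconstruction. Their argument uses the convergence of $X^\star$ to $X$, stated in their (2.15). This fails whenever the missing part carries its own randomness, as for Brownian motion. Our proof does not need it.

## 3 Partially observed covariate and missing responses

### 3.1 Estimation of θ and prediction

We apply the procedure of Section 2 to the $N$ individuals with $\delta_i=1$. Their curves need not have the law of $X_{new}$, so we use the following condition.

**(A.4)** The law of $X$ given $\delta=1$ satisfies (A.2) and (A.3). Moreover, $\mathbb E\xi^2\le K^2\,\mathbb E(\xi^2\mid\delta=1)$ for every $\xi$ as in (A.3).

If $X$ satisfies (A.2) and (A.3), and $\pi(X)/\mathbb E\pi(X)$ is bounded away from zero and infinity, then (A.4) holds with a larger $K$. The response rate $\mathbb E\pi(X)$ may tend to zero.

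**Theorem 3.1** *Under MAR, (A.1) and (A.4), the bounds (2.5)–(2.7) hold with $\tau_*$ given by (1.3).*

### 3.2 Optimality

Define the minimax risk

$$\mathcal R=\inf_{\widehat f}\ \sup\ \mathbb E\big(\widehat f(X_{new})-\theta_0-\langle\theta,X_{new}\rangle\big)^2.$$

The supremum is over the laws allowed in Theorem 3.1. The infimum is over all predictors built from the data, linear or not.

**Theorem 3.2** *Suppose that one of the following conditions holds.*

*(a) Each curve is observed until it drops out: $M_i=(1-h_i,1]$, with arbitrary $h_i\in[0,1]$.*

*(b) Each curve is observed on an interval $[\alpha_i,1-\alpha_i']$, and for some $C_0$ and $0\le\nu<a$,*

$$N(h')\le C_0(h'/h)^\nu\big(1+N(h)\big)\qquad\text{for }\tau_*/2\le h\le h'\le1. \tag{3.1}$$

*Then*

$$c\big(\tau_*^a+p^{-(a-1)}\big)\le\mathcal R\le C\big(\tau_*^a+p^{-(a-1)}\big),$$

*where in case (b) the constant $c$ also depends on $C_0$ and $\nu$. The lower bound persists if $X$ is Gaussian with known law, $\pi$ is constant, and the curves without a response are fully observed.*

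By (a), no bound in terms of the missing lengths can improve on Theorem 3.1. By (b), it does not matter for the rate how the missing length is divided between the two ends. In both cases, imputing the missing responses cannot improve the minimax rate.

*Remark 2.* Suppose that a fixed proportion of the $N$ curves is complete. Then $\Phi\asymp1/N$, and the rate is $N^{-a/(a+1)}+p^{-(a-1)}$.

For $a_O=a$, this is of smaller order than (1.2) as $N,p\to\infty$. Indeed, (1.2) is at least of order $N^{-(a-1)/(a+1)}$, and its first term dominates $p^{-(a-1)}$. For example, with $a=3$, $N\asymp n$ and $p\asymp n^{1/2}$, the rate improves from $n^{-1/10}$ to $n^{-3/4}$.

*Remark 3.* Suppose that $N_0$ of the $N$ curves are complete and the others have missing length $h$. Then

$$\tau_*^a\asymp N^{-a/(a+1)}+\min\Big\{h^a,\ \big(h/(1+N_0)\big)^{a/(a+1)}\Big\}.$$

Deleting the incomplete curves gives $(1+N_0)^{-a/(a+1)}$ instead. The comparison quantifies the gain from reconstruction.

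### 3.3 Rates for random observation sets

Now let the $M_i$ be independent and identically distributed, with $F(h)=\mathbb P(|M_i|\le h)$, and average all risks over them. Define $\overline\Phi$ and $\overline\tau$ as in (1.3), with $NF(h)$ in place of $N(h)$.

**Corollary 3.3** *Theorems 3.1 and 3.2 hold with $\overline\tau$ and $NF(h)$ in place of $\tau_*$ and $N(h)$. For fixed $F$,*

$$\overline\tau^{\,a}=O\big(N^{-a/(a+1)}\big)\quad\Longleftrightarrow\quad\int_0^1\frac{\mathrm dh}{F(h)}<\infty. \tag{3.2}$$

*If $F(h)\asymp h^\nu$ on $(0,1]$, the rates are those of Table 1. They are minimax for dropout for every $\nu\ge0$, and for every law of an observation interval when $\nu<a$.*

Table 1: Prediction rates when $\mathbb P(|M_i|\le h)\asymp h^\nu$.

| Exponent | Rate |
|---|---|
| $0\le\nu<1$ | $N^{-a/(a+1)}+p^{-(a-1)}$ |
| $\nu=1$ | $(\log N/N)^{a/(a+1)}+p^{-(a-1)}$ |
| $\nu>1$ | $N^{-a/(a+\nu)}+p^{-(a-1)}$ |

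For $0<\nu<1$, every curve almost surely has a gap, yet the complete-data rate is attained. A uniform dropout time lies exactly at the threshold $\nu=1$.

The last result shows that the range $\nu<a$ in (b) cannot be extended beyond $a$.

**Proposition 3.4** *Suppose that the observation interval $[\alpha,1-\alpha']$ satisfies*

$$\mathbb P(\alpha\le h,\ \alpha'\le h')\asymp h^{\kappa_0}h'^{\,\kappa_1}\qquad\text{for }0<h,h'\le1/4,$$

*where $\max(\kappa_0,\kappa_1)<a<\kappa_0+\kappa_1$. Then $\mathcal R\asymp N^{-1/2}+p^{-(a-1)}$.*

For example, let each curve be observed between two independent uniform points. Apart from the grid term, the minimax rate is $N^{-a/(a+2)}$ if $a>2$, and $N^{-1/2}$ if $1<a<2$.

*Remark 4.* We do not determine the exact rate for two-sided intervals with $\nu=a$, or for each particular arrangement of interior gaps. Theorem 3.1 still applies in these cases. The estimator uses $a$ and $R$, and adaptation to them is not considered.

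## References

Cai, T. T. and Yuan, M. (2011). Optimal estimation of the mean function based on discretely sampled functional data: phase transition. *The Annals of Statistics*, **39**, 2330–2355.

Cai, T. T. and Yuan, M. (2012). Minimax and adaptive prediction for functional linear regression. *Journal of the American Statistical Association*, **107**, 1201–1216.

Crambes, C., Daayeb, C., Gannoun, A., and Henchiri, Y. Functional linear model with partially observed covariate and missing values in the response. Manuscript.

Crambes, C. and Henchiri, Y. (2019). Regression imputation in the functional linear model with missing values in the response. *Journal of Statistical Planning and Inference*, **201**, 103–119.

Crambes, C., Kneip, A., and Sarda, P. (2009). Smoothing splines estimators for functional linear regression. *The Annals of Statistics*, **37**, 35–72.

Genans, F. and Scornet, E. (2026). Increasing missingness to reduce bias: Richardson-SGD with missing data. arXiv:2605.19641.

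Giles, M. B. (2008). Multilevel Monte Carlo path simulation. *Operations Research*, **56**, 607–617.

Kneip, A. and Liebl, D. (2020). On the optimal reconstruction of partially observed functional data. *The Annals of Statistics*, **48**, 1692–1717.

Koltchinskii, V. and Mendelson, S. (2015). Bounding the smallest singular value of a random matrix without concentration. *International Mathematics Research Notices*, **2015**, 12991–13008.

Kraus, D. (2015). Components and completion of partially observed functional data. *Journal of the Royal Statistical Society: Series B*, **77**, 777–801.

Ledoux, M. and Talagrand, M. (1991). *Probability in Banach Spaces*. Springer, Berlin.

Risebrow, B. M. and Berrett, T. B. (2026). Semi-supervised linear regression with missing covariates. arXiv:2602.13729.

Robins, J. M., Rotnitzky, A., and Zhao, L. P. (1994). Estimation of regression coefficients when some regressors are not always observed. *Journal of the American Statistical Association*, **89**, 846–866.

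Sphabmixay, S. (2026). Optimal estimation for functional linear regression with noisy discretized data. arXiv:2609.08671.

Tsybakov, A. B. (2009). *Introduction to Nonparametric Estimation*. Springer, New York.

Wang, Y., Lai, T., Jiang, B., Kong, L., and Zhang, Z. (2022). Functional linear regression for partially observed functional data. In *Advances and Innovations in Statistics and Data Science*. Springer, Cham.

Yan, S. and Yao, F. (2026). Functional linear regression from sparse to dense designs: a pooling-ridge method and minimax optimality. arXiv:2608.25468.

Zhao, S. and Candès, E. (2025). Imputation-powered inference. arXiv:2509.13778.

## Supplementary material: Proofs

For matrices, $\|\cdot\|$ is the operator norm and $\|\cdot\|_F$ the Frobenius norm.

### Preliminary bounds

*Polynomial approximation.* The map $\mathcal I$ is local, has bounded weights and reproduces polynomials of degree less than $r$. Apply (A.2) on intervals of length at most $(r+1)/p$. This gives

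$$\|\mathcal I\|\le C,\qquad \mathbb E\|\mathbf X-\mathcal Ix\|^2\le Cp^{-(a-1)}\le C\lambda. \tag{S.1}$$

For a polynomial $P$ of degree less than $r$, equivalence of norms gives

$$\max_{|j|\le Cm}P(j)^2\le C'm^{-1}\sum_{j=1}^mP(j)^2.$$

The constant is uniform in $m\ge r$, since after rescaling the discrete norms converge to the $L^2$ norm.

Every $h$-cell contains at least $r$ grid points. If $q>4J$, each overwritten cell is within $4J$ cells of the one used to fill it. The filling is therefore a bounded map that reproduces polynomials on an interval $I$ of length at most $Ch$ containing both cells. Subtracting $P_I$ and summing over at most $4J$ cells, we obtain

$$\|L_{M,h}\|\le C,\qquad\mathbb E\|x-L_{M,h}x\|^2\le Ch^a. \tag{S.2}$$

If $q\le4J$, then $h\ge c$ and (S.2) is immediate.

*Moments.* By (A.3) and Minkowski's inequality, every fixed matrix $A$ satisfies

$$(\mathbb E\|Ax\|^4)^{1/2}\le K^2\,\mathbb E\|Ax\|^2. \tag{S.3}$$

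Since $\operatorname{tr}(A\widetilde\Gamma A^\top)=k_0^{-1}\sum_i\|A\widetilde x_i\|^2$, (S.2) and (S.3) yield

$$\begin{aligned}\big\|\operatorname{tr}(A\widetilde\Gamma A^\top)\big\|_{L^2}&\le C\big(\operatorname{tr}(A\Gamma A^\top)+\lambda\|A\|^2\big),\\ \big\|\operatorname{tr}(ASA^\top)\big\|_{L^2}&\le C\operatorname{tr}(A\Sigma A^\top).\end{aligned} \tag{S.4}$$

*Effective dimension.* Let $M$ be admissible and $d=(|M|\vee\tau)/\tau$. Let $\mathbb R^M$ be the space of vectors supported on the grid points of $M$. Let $\mathcal V\subseteq\mathbb R^M$ consist of the restrictions to these points of functions that are polynomial of degree less than $r$ on each $\tau$-cell.

Denote by $\Pi_0$, $\Pi_1$ and $Q$ the orthogonal projections onto $\mathcal V$, $\mathbb R^M\ominus\mathcal V$ and $\Sigma^{-1/2}\mathcal V$. The set $M$ meets at most $Cd$ cells, so by (A.2),

$$\dim\mathcal V\le Cd,\qquad\mathbb E\|\Pi_1x\|^2\le Cd\lambda. \tag{S.5}$$

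For $z\in\mathbb R^M$, we have $(\mathrm{Id}-Q)\Sigma^{-1/2}z=(\mathrm{Id}-Q)\Sigma^{-1/2}\Pi_1z$. Hence

$$\|z\|_*^2\le\|Q\Sigma^{-1/2}z\|^2+\lambda^{-1}\|\Pi_1z\|^2. \tag{S.6}$$

Take $M=[0,1]$ and adjoin coordinate $0$ to $\mathcal V$. Since $\mathbb E\|Q\Sigma^{-1/2}x\|^2\le\operatorname{rank}Q$, the same argument gives

$$\mathbb E\|x\|_*^2\le C/\tau. \tag{S.7}$$

### Proof of Proposition 2.1

*(i)* By enlarging $C$, we may assume that $\tau$ is smaller than any given constant. Let $\|u\|_\Sigma=1$, and let $c_2$ be a small constant. If $\lambda\|u\|^2\ge c_2$, then $u^\top Su\ge c_2$.

Otherwise $\mathbb E(u^\top x)^2\ge1-c_2$, and (S.2) gives $\mathbb E(u^\top\widetilde x_i)^2\ge1/4$. The Paley–Zygmund inequality and (A.3) then give

$$\mathbb P\big(|u^\top\widetilde x_i|\ge1/4\big)\ge 9/(16K^4).$$

With $\chi(t)=\min(|t|,1)$, it follows that $\mathbb E\chi(u^\top\widetilde x_i)\ge2c_3$ for a constant $c_3>0$. Put

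$$\Xi=\sup_{\|u\|_\Sigma\le1}\Big|\frac1{k_0}\sum_{i\le k_0}\big(\chi(u^\top\widetilde x_i)-\mathbb E\chi(u^\top\widetilde x_i)\big)\Big|.$$

The function $\chi$ is $1$-Lipschitz and vanishes at zero. Symmetrization and contraction (Ledoux and Talagrand, 1991, Theorem 4.12) give, with independent random signs $s_i$,

$$\mathbb E\,\Xi\le4\,\mathbb E\Big\|\frac1{k_0}\sum_{i\le k_0}s_i\widetilde x_i\Big\|_*\le\frac C{\sqrt{\tau k_0}}\le C\tau^{(a-1)/2}\le\frac{c_3}2.$$

Here we used (S.2), (S.7) and $k_0\ge c/\lambda$, which follows from (2.1).

Changing one observation changes $\Xi$ by at most $1/k_0$. By the bounded differences inequality, $\mathbb P(\Xi>c_3)\le\exp(-k_0c_3^2/2)$. When $\Xi\le c_3$, every $u$ of the second kind satisfies

$$u^\top Su\ge\Big(k_0^{-1}\sum_i\chi(u^\top\widetilde x_i)\Big)^2\ge c_3^2.$$

This proves (i) with $c_1=\min(c_2,c_3^2)$.

*(ii)* Let $e=x-x^M$. If $|M|\le\tau$, use (S.2), (S.3) and $\|e\|_*^2\le\|e\|^2/\lambda$.

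Otherwise write $x^M=Bx$, so that $e\in\mathbb R^M$ and $(\mathrm{Id}-B)S_{\cdot O}=0$. If a matrix $L$ reads only the coordinates in $O$, then $(\mathrm{Id}-B)S(B-L)^\top=0$. Therefore

$$(\mathrm{Id}-L)S(\mathrm{Id}-L)^\top=(\mathrm{Id}-B)S(\mathrm{Id}-B)^\top+(B-L)S(B-L)^\top. \tag{S.8}$$

Since $\widetilde\Gamma\succeq0$, a Schur complement also gives

$$(BSB^\top)_{MM}=\widetilde\Gamma_{MO}(\widetilde\Gamma_{OO}+\lambda\,\mathrm{Id})^{-1}\widetilde\Gamma_{OM}\preceq\widetilde\Gamma_{MM}. \tag{S.9}$$

Let $\mathbb E'$ denote expectation given the first pilot sample. On $\mathcal E$ we have $\Gamma\preceq CS$. Using (S.9), and then (S.8) with $L=0$ and with $L=L_{M,g}$, we get on $\mathcal E$

$$\begin{aligned}
\mathbb E'\|\Pi_1e\|^2&\le2\,\mathbb E\|\Pi_1x\|^2+C\operatorname{tr}(\Pi_1\widetilde\Gamma\Pi_1),\\
\mathbb E'\|Q\Sigma^{-1/2}e\|^2&\le C\operatorname{tr}(A_1SA_1^\top),\qquad A_1=Q\Sigma^{-1/2},\\
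\mathbb E'\|\Pi_0e\|^2&\le C\operatorname{tr}(A_2SA_2^\top),\qquad A_2=\Pi_0(\mathrm{Id}-L_{M,g}).
\end{aligned}$$

By (S.2), (S.4) and (S.5), the right-hand sides have $L^2$ norms at most $Cd\lambda$, $Cd$ and $C(g^a+d\lambda)$, respectively. Here $d=g/\tau$, so $d\lambda=g\tau^{a-1}\le g^a$.

The first and third lines therefore bound the $L^2$ norm of $\mathbb 1_{\mathcal E}\mathbb E'\|e\|^2$ by $Cg^a$. With (S.6), the first and second bound that of $\mathbb 1_{\mathcal E}\mathbb E'\|e\|_*^2$ by $Cd$. Applying (S.3) conditionally on the pilot sample proves (ii). ∎

### Proof of Theorem 2.2

Put $w=\mathcal I^*\vartheta$ and $u=\mathcal I^*(\widehat\vartheta-\vartheta)$, so that $\|w\|,\|u\|\le C$. We can write

$$Y=w^\top x+\rho+\varepsilon,\qquad \rho=\langle\vartheta,\mathbf X-\mathcal Ix\rangle,$$

and $\|\rho\|_{L^4}\le C\sqrt\lambda$ by (S.1) and (A.3).

Let $\widehat\Gamma=\widehat{\mathbb E}[zz^\top]$ and $Z=\widehat{\mathbb E}[z(y-w^\top z)]$. Comparing the criterion (2.4) at $\widehat\vartheta$ and at $\vartheta$ gives

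$$u^\top\widehat\Gamma u\le2u^\top Z. \tag{S.10}$$

*Step 1: bias.* Let $\mu(M)=\mathbb E'\varphi(x^M,Y)$. The two terms of $\Delta_i$ involving $\overline M_i$ have the same conditional mean, so $\mathbb E'\Delta_i=\mu(M_{i'})-\mu(M_i)$. Each element of $G_{\ell-1}$ equals $i'$ for exactly two indices $i\in G_\ell$. Thus (2.3) telescopes:

$$\mathbb E'\,\widehat{\mathbb E}[\varphi]=2^{-\ell_0}\sum_{i\in G_{\ell_0}}\mu(M_i).$$

For $i\in G_{\ell_0}$, the reconstruction $z=x^{M_i}$ is $L_{M_i,\tau}x$. By (S.2), $\mathbb E(v^\top(x-z))^2\le C\lambda\|v\|^2$ for every $v$. Consequently

$$\|v\|_\Sigma^2\le2v^\top(\mathbb E'\widehat\Gamma)v+C\lambda\|v\|^2\qquad\text{for all }v. \tag{S.11}$$

Since $\mathbb E(\varepsilon\mid X)=0$, we also have

$$\big|\mathbb E[v^\top z\,(Y-w^\top z)]\big|\le\|v^\top z\|_{L^2}\,\|\rho+w^\top(x-z)\|_{L^2}\le C\sqrt\lambda\,\|v\|_\Sigma.$$

It follows that

$$\|\mathbb E'Z\|_*^2\le C\lambda. \tag{S.12}$$

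*Step 2: a counting bound.* Let $g_i=|M_i|\vee\tau$. We claim that

$$2^{-\ell_1}+\sum_{\ell=\ell_0+1}^{\ell_1}4^{-\ell}\sum_{i\in G_\ell}g_i\le C\Phi(\tau). \tag{S.13}$$

First, $2^{-\ell_1}\le8/N\le C\Phi(\tau)$. Next, $4^{-\ell}\le4/i^2$ for $i\in G_\ell$, and $g_i=\int_0^1\mathbb 1\{g_i>h\}\,\mathrm dh$.

Consider an index $i\ge2^{\ell_0+1}$ with $g_i>h$. If $h<\tau$, then $i\ge k/4$. If $h\ge\tau$, then $i>N(h)-2k_0\ge N(h)/2$. In both cases $i\ge N(h\vee\tau)/4$. The sum of $i^{-2}$ over these indices is thus at most $C/(1+N(h\vee\tau))$. Integrating in $h$ proves (S.13).

*Step 3: variance.* Each bracket in $\Delta_i$ compares two reconstructions $z,z'$ of a single curve, with hidden lengths at most $2g_i$. By Proposition 2.1, (S.3) and (S.7), the following bounds hold in $L^4$ after multiplication by $\mathbb 1_{\mathcal E}$:

$$\|z-z'\|\le Cg_i^{a/2},\qquad\|z-z'\|_*\le C(g_i/\tau)^{1/2},$$

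$$\|z\|+\|z'\|\le C,\qquad\|z\|_*+\|z'\|_*\le C\tau^{-1/2}.$$

For $Z$, the bracket equals

$$(z-z')(Y-w^\top z)-z'\,w^\top(z-z').$$

By Cauchy–Schwarz and $\mathbb E(\varepsilon^2\mid X)\le\sigma^2$, its mean squared $\|\cdot\|_*$ norm on $\mathcal E$ is at most $C(g_i+g_i^a)/\tau\le Cg_i/\tau$.

For $\widehat\Gamma$, replace each bracket $zz^\top-z'z'^\top$ by $(z-z')(z+z')^\top$, which has the same quadratic form. Call the resulting matrix $W$, so that $v^\top Wv=v^\top\widehat\Gamma v$ for all $v$. Each new bracket satisfies

$$\mathbb E\big[\mathbb 1_{\mathcal E}\|\Sigma^{-1/2}(z-z')(z+z')^\top\|_F^2\big]=\mathbb E\big[\mathbb 1_{\mathcal E}\|z-z'\|_*^2\,\|z+z'\|^2\big]\le Cg_i/\tau.$$

For the terms in the first sum of (2.3), the corresponding bounds for $Z$ and $W$ are $C/\tau$.

Each bracket, and each term of the first sum, involves one individual. Each individual occurs in at most three of them, and individuals are independent given the pilot sample. Grouping by individual and using (S.13) and (2.1), we obtain

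$$\mathbb E\Big[\mathbb 1_{\mathcal E}\Big(\|Z-\mathbb E'Z\|_*^2+\|\Sigma^{-1/2}(W-\mathbb E'W)\|_F^2\Big)\Big]\le\frac{C\Phi(\tau)}\tau\le C\lambda. \tag{S.14}$$

*Step 4: proof of (2.5).* Take $v=u$ in (S.11), and use (S.10) and $\|u\|\le C$:

$$\|u\|_\Sigma^2\le C\lambda+\|u\|_\Sigma\Big(4\|Z\|_*+C\|\Sigma^{-1/2}(W-\mathbb E'W)\|_F\Big).$$

By (S.12) and (S.14), $\mathbb E[\mathbb 1_{\mathcal E}\|u\|_\Sigma^2]\le C\lambda$. We always have $\|u\|_\Sigma\le C$, and $\mathbb P(\mathcal E^c)\le C\lambda$. Hence

$$\mathbb E\|u\|_\Sigma^2\le C\lambda. \tag{S.15}$$

Finally,

$$\langle\widehat\vartheta-\vartheta,\mathbf X_{new}\rangle=u^\top x_{new}+\langle\widehat\vartheta-\vartheta,\mathbf X_{new}-\mathcal Ix_{new}\rangle,$$

so (2.5) follows from (S.15) and (S.1).

*Step 5: an incomplete new curve.* Write $x_{new}^{M_{new}}=B'x_{new}$. The error in (2.6) is $u^\top B'x_{new}$. If $|M_{new}|\le\tau$, both (2.6) and (2.7) follow from (S.1), (S.2) and (S.15).

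Otherwise, let $\mathcal E'$ and $\widetilde\Gamma'$ be the analogues of $\mathcal E$ and $\widetilde\Gamma$ for the second pilot sample, which is independent of $u$. On $\mathcal E'$, (S.8) with $L=0$ gives $B'\Gamma B'^\top\preceq CS'$. By (S.4),

$$\mathbb E\big[\mathbb 1_{\mathcal E'}(u^\top B'x_{new})^2\big]\le C\,\mathbb E[u^\top S'u]\le C\,\mathbb E\|u\|_\Sigma^2\le C\lambda.$$

From (S.9) and $S'\succeq\lambda\,\mathrm{Id}$, we get $\|B'\|^2\le1+\operatorname{tr}(\widetilde\Gamma')/\lambda$. Cauchy–Schwarz, (S.4) and Proposition 2.1(i) then give

$$\mathbb E\big[\mathbb 1_{\mathcal E'^c}\|B'\|^2\big]\le C\lambda^{-1}e^{-c/\lambda}\le C\lambda.$$

This proves (2.6). The last display, Proposition 2.1(ii) and (S.1) also give $\mathbb E\|X^\star_{new}-X_{new}\|^2\le C(\lambda+|M_{new}|^a)$. Together with (2.6), this proves (2.7). ∎

### Proof of Theorem 3.1

Given the indicators, the pairs with $\delta_i=1$ are independent with the law of $(X,Y)$ given $\delta=1$. Under MAR, $\varepsilon$ and $\delta$ are independent given $X$, so this law satisfies (1.1) and (A.1). By (A.4), Theorem 2.2 applies when the new curve is drawn from it.

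Given the training data, each error in (2.5)–(2.7) is a variable $\xi$ of the form in (A.3), evaluated at the new curve. Drawing that curve from the law of $X$ therefore costs at most a factor $K^2$. ∎

### Proof of Theorem 3.2

Only the lower bound remains. We take $\pi$ constant, $\theta_0=0$, and $\varepsilon\sim\mathcal N(0,\sigma^2)$ independent of $X$. In each construction the law of $X$ is fixed, so curves without a response carry no information.

Fix $\psi\in C_c^\infty(0,1)$ with $\|\psi\|=1$. For an interval $I$ with left endpoint $t_I$, let $\psi_I(t)=|I|^{-1/2}\psi((t-t_I)/|I|)$. We use finite sums over disjoint intervals,

$$X=\sum_I\zeta_I\psi_I,\qquad(\zeta_I)\text{ centered and jointly Gaussian},\qquad\mathbb E\zeta_I^2\le c_4|I|^a. \tag{S.16}$$

Put $\beta=(a-1)/2-r+1\in(0,1]$. For $s,t$ in the closure of one interval,

$$\|X^{(r-1)}(t)-X^{(r-1)}(s)\|_{L^2}\le C\sqrt{c_4}\,|I|^{\beta-1}|t-s|\le C\sqrt{c_4}\,|t-s|^\beta.$$

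The last bound extends to all $s,t$, because $X^{(r-1)}$ vanishes at the endpoints and outside the intervals. For small $c_4$, Taylor's formula gives (A.2), whatever the correlations between the $\zeta_I$. Gaussianity gives (A.3), and (A.4) follows.

*Step 1: the grid term.* Let $f=p^{-1/2}\sum_{j=1}^p\psi_{((j-1)/p,\,j/p)}$ and $X=\sqrt{c_4}\,p^{-(a-1)/2}Uf$, with $U$ standard normal. This process satisfies (S.16) and vanishes on the grid. The two slopes $\pm Rf$ give the same law of the data. Hence $\mathcal R\ge c_4R^2p^{-(a-1)}$.

*Step 2: reduction to an information bound.* Choose $m\ge0$ with $2^{-m-1}<\tau_*\le2^{-m}$. For $0\le\ell\le m$, put

$$k_\ell=2^{m-\ell},\qquad n_\ell=1+N(2^{-\ell-1}),\qquad\Psi=\sum_{\ell=0}^mk_\ell/n_\ell.$$

Splitting the integral in (1.3) dyadically and using the minimality of $\tau_*$, we find

$$\Psi\ge2^m\,\Phi(2^{-m-1})>2^{-a-1}2^{-ma}. \tag{S.17}$$

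Let $s^2=c_52^{-ma}$, with $c_5$ small. We shall construct $X=\sum_vX_v$ of the form (S.16), with independent components on disjoint sets and $k_\ell$ components of each level $\ell(v)=\ell$. Each component will come with a function $f_v$, supported on the same set, such that

$$\|f_v\|\le C,\qquad\langle f_v,X_v\rangle=sU_v,\qquad U_v\sim\mathcal N(0,1).$$

For individual $i$, reveal every coefficient $\zeta_I$ with $I\not\subseteq M_i$. These determine the recorded values of $X_i$. Let $\iota_{iv}$ be the variance of the conditional mean of $U_v$ given the revealed coefficients. The construction will ensure that

$$\sum_{i:\delta_i=1}\iota_{iv}\le Cn_{\ell(v)}. \tag{S.18}$$

Assume this for the moment. For signs $\omega_v=\pm1$, set

$$\theta_\omega=\sum_v\omega_vb_vf_v,\qquad b_v^2=\frac{c_6}{n_{\ell(v)}\Psi}.$$

Then $\sum_vb_v^2=c_6$, so $\|\theta_\omega\|\le R$ for small $c_6$.

Given the revealed coefficients, $Y_i$ is Gaussian with variance at least $\sigma^2$. This variance does not depend on $\omega$, because the components remain conditionally independent. By (S.17) and (S.18), for small $c_6$, flipping one sign $\omega_v$ produces a Kullback–Leibler divergence of at most

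$$\frac{2s^2b_v^2}{\sigma^2}\sum_{i:\delta_i=1}\iota_{iv}\le\frac{Cc_6s^2}\Psi\le\frac12.$$

By Pinsker's inequality and Assouad's argument (Tsybakov, 2009, Chapter 2), any estimator of $\omega_v$ errs with probability at least $1/4$ under the uniform prior.

The $U_v$ are orthonormal. By Bessel's inequality, the loss of a predictor $\widehat f$ is at least $\sum_v(\widehat c_v-s\omega_vb_v)^2$, where $\widehat c_v$ is the coefficient of $\widehat f(X_{new})$ on $U_v$. Estimating $\omega_v$ by the sign of $\widehat c_v$, we conclude that

$$\mathcal R\ge\tfrac14s^2\sum_vb_v^2\ge c\,\tau_*^a.$$

It remains to construct the components. Let $D_j^-=(2^{-j-3},2^{-j-2})$ and $D_j^+=1-D_j^-$.

*Step 3: case (a).* Divide $D_\ell^+$ into $k_\ell$ intervals $I_v$ of length $2^{-m-3}$. Put $f_v=\psi_{I_v}$ and $X_v=sU_vf_v$. Then (S.16) holds for small $c_5$.

If $|M_i|>2^{-\ell-1}$, then $D_\ell^+\subseteq M_i$, so $\iota_{iv}=0$ at level $\ell$. Since $\iota_{iv}\le1$ always, (S.18) follows.

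*Step 4: case (b).* We spread each component over both ends, so that losing either end conceals $U_v$. Choose $\gamma\in(0,1)$ with $a'=a-\gamma(a+1)>\nu$, and put

$$e_l=\tfrac18(1-2^{-\gamma})\,2^{-m}\,2^{(1-\gamma)l}.$$

Give a component of level $\ell$ an interval $I_j^\pm\subseteq D_j^\pm$ of length $e_{\ell-j}$ for each sign and each $0\le j\le\ell$. Give it also an interval $I^0\subseteq(1/4,3/4)$ of length $e_\ell$. All these intervals can be chosen disjoint, because

$$\sum_{\ell=j}^mk_\ell\,e_{\ell-j}\le2^{-j-3}.$$

Take $U_v$ and the variables $\zeta_j^\pm\sim\mathcal N(0,s^22^{a(1-\gamma)(\ell-j)})$ independent. With $\rho_j=2^{-\gamma(\ell-j)/2}$, define

$$X_v=\Big(sU_v-\sum_{j,\pm}\rho_j\zeta_j^\pm\Big)\psi_{I^0}+\sum_{j,\pm}\zeta_j^\pm\psi_{I_j^\pm},\qquad f_v=\psi_{I^0}+\sum_{j,\pm}\rho_j\psi_{I_j^\pm}. \tag{S.19}$$

Then $\langle f_v,X_v\rangle=sU_v$ and $\|f_v\|\le C$. Moreover, $\operatorname{Var}(\rho_j\zeta_j^\pm)=s^22^{a'(\ell-j)}$. The central coefficient thus has variance at most $Cs^22^{a'\ell}\le Cc_5e_\ell^a$, and (S.16) holds for small $c_5$.

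Suppose that $2^{-j-1}<|M_i|\le2^{-j}$ with $j\le\ell$. Then $\max(\alpha_i,\alpha_i')>2^{-j-2}$, so one of $D_j^\pm$, say $D_j^+$, lies in $M_i$. Even if all the other coefficients are revealed, they give information on $U_v$ only through $sU_v-\rho_j\zeta_j^+$. Therefore

$$\iota_{iv}\le\frac{s^2}{s^2+\operatorname{Var}(\rho_j\zeta_j^+)}\le2^{-a'(\ell-j)}. \tag{S.20}$$

Since $2^{-\ell-1}\ge\tau_*/2$ and $a'>\nu$, condition (3.1) gives

$$\sum_{i:\delta_i=1}\iota_{iv}\le N(2^{-\ell-1})+\sum_{j=0}^\ell N(2^{-j})\,2^{-a'(\ell-j)}\le Cn_\ell.$$

This is (S.18). ∎

### Proof of Corollary 3.3

The count $N(h)$ is binomial, so $\mathbb E[1/(1+N(h))]\le2/(1+NF(h))$. Hence $\mathbb E\Phi(\overline\tau)\le2\overline\tau^{\,a+1}$. By monotonicity of $\Phi$,

$$\tau_*\le\max\big\{\overline\tau,\ \Phi(\overline\tau)^{1/(a+1)}\big\}.$$

Jensen's inequality gives $\mathbb E\tau_*^a\le C\overline\tau^{\,a}$, which proves the upper bounds.

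For the lower bounds, use $\overline\tau$ and $n_\ell=1+NF(2^{-\ell-1})$ in the preceding proof. The hypotheses then do not depend on the realized sets. The Kullback–Leibler divergence is averaged over these sets, and the same computation gives (S.18) in expectation.

If $\int_0^1 1/F<\infty$, then $\overline\Phi\le N^{-1}\int_0^11/F$, so $\overline\tau^{\,a+1}=O(1/N)$. Conversely, suppose that $\overline\tau^{\,a+1}=O(1/N)$. Then $\overline\tau\to0$, and

$$\int_0^1\frac{\mathrm dh}{N^{-1}+F(h\vee\overline\tau)}=N\overline\Phi(\overline\tau)=O(1).$$

Fatou's lemma gives $\int_0^11/F<\infty$, which proves (3.2).

Finally, let $F(h)\asymp h^\nu$ and $Nt^\nu\ge1$. Then $N\overline\Phi(t)$ has order $1$, $\log(e/t)$ or $t^{1-\nu}$, according as $\nu<1$, $\nu=1$ or $\nu>1$. Solving $\overline\Phi(t)\asymp t^{a+1}$ gives Table 1. ∎

### Proof of Proposition 3.4

*Upper bound.* As in Theorem 3.1, it suffices to work under the law given $\delta=1$. Take $J=2$, $\lambda=N^{-1/2}\vee p^{-(a-1)}$ and $\tau=\lambda^{1/a}$. We may assume that $\tau$ is small. Let $j_1$ be the largest integer with $2^{-j_1}\ge\tau$.

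Let $L_j^-$ and $L_j^+$ be the maps $L_{M,2^{-j}}$ for $M=[0,2^{-j})$ and $M=(1-2^{-j},1]$. Put

$$z_0=L_4^-L_4^+x,\qquad z_{\pm j}=(L_j^\pm-L_{j-1}^\pm)x\quad(5\le j\le j_1).$$

Their sum is $\overline x=L_{j_1}^-L_{j_1}^+x$. By (S.1)–(S.3),

$$\mathbb E\|\mathbf X-\mathcal I\overline x\|^2\le C\lambda,\qquad(\mathbb E\|z_j\|^4)^{1/2}\le C2^{-a|j|}.$$

The vector $z_0$ is computable when $\alpha,\alpha'\le1/16$. For $j\ge5$, $z_{-j}$ is computable if in addition $\alpha\le2^{-j}$, and $z_j$ if in addition $\alpha'\le2^{-j}$. With $\kappa=\max(\kappa_0,\kappa_1)$, the conditions for $z_j$ and $z_l$ hold together with probability at least $c2^{-\kappa(|j|+|l|)}$.

Estimate $\mathbb Ez_jz_l^\top$ by averaging over the individuals satisfying both conditions, and by zero if there are none. The mean squared Frobenius error is at most

$$CN^{-1}2^{-(a-\kappa)(|j|+|l|)}.$$

Estimate $\mathbb Ez_jY$ in the same way. Since $\kappa<a$, Minkowski's inequality shows that the sums of these estimators approximate $\mathbb E\overline x\,\overline x^\top$ and $\mathbb E\overline xY$ with root mean square error at most $CN^{-1/2}$.

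The criterion $b\mapsto\mathbb E(Y-\langle b,\mathcal I\overline x\rangle)^2-\mathbb EY^2$ is thus estimated uniformly on $\|b\|\le R$, with expected error at most $CN^{-1/2}$. Comparing the minimizer $\widehat b$ of the estimated criterion with $\vartheta$ gives

$$\mathbb E\big(\langle\widehat b,\mathcal I\overline x_{new}\rangle-\langle\vartheta,\mathbf X_{new}\rangle\big)^2\le C\lambda.$$

Replacing $\mathcal I\overline x_{new}$ by $\mathbf X_{new}$ changes only the constant.

*Lower bound.* The grid term was treated in the proof of Theorem 3.2. Let $\nu=\kappa_0+\kappa_1$, so that $F(h)\le Ch^\nu$. Choose $0<\gamma<\nu-a$ and $m$ with $2^{-m\nu}\le1/N$.

Use a single component (S.19), with $I^0=(1/4,3/4)$, $I_j^\pm=D_j^\pm$ for $0\le j\le m$, and

$$\operatorname{Var}\zeta_j^\pm=c_52^{-ja},\qquad\rho_j=2^{-\gamma j/2},\qquad s^2=c_5N^{-1/2}.$$

It satisfies (S.16) for small $c_5$. By the first inequality in (S.20),

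$$\mathbb E\sum_{i:\delta_i=1}\iota_{iv}\le NF(2^{-m-1})+CN^{1/2}\sum_{j=0}^m2^{-j(\nu-a-\gamma)}\le CN^{1/2}.$$

For a small constant $b$, the slopes $\pm bf_v$ therefore give laws with Kullback–Leibler divergence at most $Cb^2s^2N^{1/2}\le1/2$. The testing argument used for Theorem 3.2 yields $\mathcal R\ge b^2s^2/4\ge cN^{-1/2}$. ∎
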